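\documentclass[final]{siamltex}

\usepackage[vlined,algosection,ruled]{algorithm2e}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\title{A Parallel Butterfly Algorithm by Recursive Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Once its operators are available, the {\em butterfly algorithm} approximates an
integral transform with rank-$r$ interactions and $O(N^d)$ quasi-uniform sources
and targets in $O(r^2 N^d \log N)$ operations, where the dimension $d$ is fixed.
Poulson, Demanet, Maxwell, and Ying showed that, when $N$ and $p \le N^d$ are
powers of two, $p$ processes with latency $\alpha$ and inverse bandwidth $\beta$
can carry it out in
$O\left(r^2 \frac{N^d}{p}\log N+\left(\beta r\frac{N^d}{p}+\alpha\right)\log p\right)$
time. We give a short, self-contained proof of this bound. If the weights of each
source box are read as a step function on the target domain, then the butterfly
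algorithm becomes a pointwise reduction over the source tree, and the whole of it
can be run as one recursive-halving reduce-scatter. The proof is a single
induction on the number of cooperating processes, and it requires no formula for
the owner of an interaction. Each process performs an equal share of the
translations and sends $\log_2 p$ messages, each with at most
$\frac{r}{2}\max(N^d/p,2^d)$ entries.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{BUTTERFLY ALGORITHM BY RECURSIVE HALVING}{BUTTERFLY ALGORITHM BY RECURSIVE HALVING}

\section{Introduction}
The {\em butterfly algorithm}~\cite{MB,OWR,CDY} is a fast method for
approximating the potential
\[
  f(x) = \sum_{y} K(x,y)\, g(y)
\]
that finitely many sources $y$ in a box $Y \subset \mathbb{R}^d$ generate at
targets $x$ in a box $X \subset \mathbb{R}^d$. It applies when $K$ has numerical
rank at most $r$ on $A \times B$ for all boxes $A \subset X$ and $B \subset Y$
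whose diameters have a small enough product. The effect of $B$ on $A$ is then
summarized by a {\em weight vector}, $\mathsf{w}_{AB} \in \mathbb{C}^r$.

Let $N \ge 2$ be a power of two. Bisecting every coordinate $\log_2 N$ times
organizes each of $X$ and $Y$ into a $2^d$-ary tree with $N^d$ leaves, and from
now on a {\em box} is a node of one of these trees. We take the points to be
quasi-uniform, meaning that each leaf contains $O(1)$ of them, and we allow
implied constants to depend on $d$. For $\ell=0,\dots,\log_2 N$, {\em stage}
$\ell$ of the algorithm forms $\mathsf{w}_{AB}$ for every target box $A$ that is
$\ell$ levels below the root and every source box $B$ that is $\ell$ levels above
the leaves.

\subsection{Translating weights}
The algorithm begins and ends with
\begin{equation}\label{eq:ends}
  \mathsf{w}_{XB} = \mathsf{V}_B\, \mathsf{g}_B
  \qquad\text{and}\qquad
  \mathsf{f}_A = \mathsf{U}_A\, \mathsf{w}_{AY},
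\end{equation}
where $\mathsf{g}_B$ lists the sources in a leaf $B$ and $\mathsf{f}_A$ lists the
approximate potentials in a leaf $A$. Each of these products takes $O(r)$
operations. Every stage $\ell \ge 1$ is obtained from its predecessor through
\begin{equation}\label{eq:translate}
  \mathsf{w}_{AB} = \sum_{C \in \text{children}(B)}
  \mathsf{T}_{AB}^{A'C}\, \mathsf{w}_{A'C},
  \qquad A' = \text{parent}(A),
\end{equation}
where the {\em translation operators} $\mathsf{T}_{AB}^{A'C}$ are $r \times r$
matrices. There are $N^d$ weight vectors per stage, so the sequential cost is
$O(r^2 N^d \log N)$.

The operators may come from matrix factorizations~\cite{MB,OWR} or from Chebyshev
interpolation~\cite{CDY}, and we use nothing about them except their sizes. The
parallel algorithm below evaluates exactly the formulas \eqref{eq:ends} and
\eqref{eq:translate}, so it has the same output, and the same accuracy, as the
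sequential one.

\subsection{Distributing weights}
Poulson, Demanet, Maxwell, and Ying~\cite{PDMY} showed that, for any power of two
$p \le N^d$, these formulas can be evaluated by $p$ processes in time
\begin{equation}\label{eq:bound}
  O\left(r^2 \frac{N^d}{p}\log N +
  \left(\beta r \frac{N^d}{p} + \alpha\right)\log p\right),
\end{equation}
where a message of $m$ entries costs $\alpha+\beta m$ and precomputation is not
counted. They track the owner of each pair $(A,B)$ with two stacks of bitwise
bisections, select teams of processes with bit masks, and invoke a reduce-scatter
within each team at every stage that needs one. The case $p=N^d$ is treated
first. For smaller $p$, the stages are sorted into three kinds, according to
whether they are local, use a partial team, or use a full team of $2^d$
processes. Liu et al.~\cite{Liu} later described layouts for butterfly
factorizations over binary trees in terms of index reversal; see also the
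survey~\cite{LiLiu}. One can also follow the analogy with parallel
FFTs~\cite{FW} noted in~\cite{PDMY}, and label the pairs $(A,B)$ by partly
reversed digit strings. All of these routes construct an explicit map from pairs
of boxes to processes, which must then be followed through the stages.

We will prove \eqref{eq:bound} without such a map, by treating the entire
algorithm as one reduce-scatter. The tool is the standard {\em recursive halving}
scheme for summing distributed vectors~\cite{TRG,Chan}, whose analysis is
included in our proof. Several related ideas are also known. Hypercube FFTs
exchange half of the local data before computing~\cite{Swarztrauber}. Erg\"ul and
G\"urel~\cite{EG} partition both the clusters and their field samples at each
level of a multipole tree. Persson et al.~\cite{Persson} use a different
recursion to simplify the analysis of butterfly approximation. Finally, the
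regions of $X \times Y$ that our processes end up handling are essentially those
of~\cite{PDMY}. Our contribution is the shorter argument, together with the
smaller messages that come with it.

\section{Parallelization}
After recalling the cost model, we rewrite Eq.~\eqref{eq:translate} so that only
the source tree appears in it. The bound then follows from one induction, which
covers every dimension and every power of two $p \le N^d$.

\subsection{Communication cost model}
We use the same model as~\cite{PDMY}. An arithmetic operation takes unit time,
and a message of $m$ entries between any two processes takes time
$\alpha+\beta m$. A process can have one outgoing and one incoming message in
progress at once, and contention in the network is ignored. The operators
$\mathsf{U}$, $\mathsf{V}$, and $\mathsf{T}$ do not depend on $g$, and each is
assumed to be available to the process that applies it.

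\subsection{High-level approach with step functions}
Number the leaves of each tree in depth-first order, so that $X$ and $Y$ both
become the integer interval $[0,N^d)$. The boxes are then precisely the
{\em dyadic intervals}, $[k2^j,(k+1)2^j)$, whose lengths are powers of $2^d$. We
write $|J|$ for the number of leaves in a dyadic interval $J$, and $J_0$ and
$J_1$ for its two halves.

For a source box $B$, define a function on $X$ by setting
$\mathsf{w}_B(x)=\mathsf{w}_{AB}$ for $x \in A$, where $A$ runs over the target
boxes of the same stage. At stage $\ell$ there are $2^{d\ell}=|B|$ such boxes, so
$\mathsf{w}_B$ is a step function with $|B|$ steps of equal length. We store it,
and compute it, as one weight vector per step. Because $x \in A$ implies
$x \in A'$, Eq.~\eqref{eq:translate} reads
\begin{equation}\label{eq:pointwise}
  \mathsf{w}_B(x) = \sum_{C \in \text{children}(B)}
  \mathsf{T}_C(x)\, \mathsf{w}_C(x),
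\end{equation}
where $\mathsf{T}_C(x)=\mathsf{T}_{AB}^{A'C}$ for $x \in A$.

For any dyadic interval $J \subset Y$, let $\mathsf{w}_J$ be the list of the
functions $\mathsf{w}_B$ for the largest boxes $B \subset J$. These boxes
partition $J$, and their number, $c_J$, is at most $2^{d-1}$. We need two facts
about the restriction $\mathsf{w}_J|_I$ to a dyadic interval $I \subset X$.

\medskip
{\em Locality.} If $|J|>1$, then $\mathsf{w}_J|_I$ can be formed from
$\mathsf{w}_{J_0}|_I$ and $\mathsf{w}_{J_1}|_I$. Indeed, if $J$ is a box, then
the largest boxes in its halves are its children, and Eq.~\eqref{eq:pointwise}
applies. Otherwise $\mathsf{w}_J$ is just the concatenation of the two lists.

\medskip
{\em Size.} The number of weight vectors in $\mathsf{w}_J|_I$ is
\begin{equation}\label{eq:size}
  \max\left(\frac{|I|\,|J|}{N^d},\; c_J\right).
\end{equation}
Indeed, each of the $c_J$ functions in the list has $|J|/c_J$ steps, and $I$
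either consists of a fraction $|I|/N^d$ of these steps or lies inside one of
them.

\subsection{Algorithm for $p \le N^d$ processes}
We can now prove the main result, in the following explicit form.

\begin{quote}\em
Let $N \ge 2$ and $p \le N^d$ be powers of two, put $s=N^d/p$, and let process
$q \in [0,p)$ own the sources in the leaves $[qs,(q+1)s)$. Then
Eqs.~\eqref{eq:ends} and \eqref{eq:translate} can be evaluated so that every
process forms $s$ weight vectors per stage and the potentials in $s$ target
leaves. The only communication is $\log_2 p$ rounds of pairwise exchanges, with
at most $\frac{r}{2}\max(s,2^d)$ entries per message. For fixed $d$,
quasi-uniform points, and precomputed operators, the running time is therefore
bounded by~\eqref{eq:bound}.
\end{quote}

We show by induction on $t=1,2,4,\dots,p$ that the following state is reached
after $\log_2 t$ rounds (see Fig.~\ref{fig:rounds}).

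\begin{quote}
$(\ast)$ For each dyadic interval $J \subset Y$ with $ts$ leaves, the $t$
processes that own $J$ have divided $X$ into $t$ equal intervals, one each, and
the process with interval $I$ holds $\mathsf{w}_J|_I$.
\end{quote}

For $t=1$, a single process owns all of the sources in $J$, and it forms
$\mathsf{w}_J$ by working up from the leaves. Now suppose that $(\ast)$ holds for
some $t<p$, and let $J$ have $2ts$ leaves. Each of the $t$ intervals $I$ belongs
to exactly one owner of $J_0$ and exactly one owner of $J_1$. These two processes
take one half of $I$ each, and each sends its partner what it holds on the
partner's half. Both then know $\mathsf{w}_{J_0}$ and $\mathsf{w}_{J_1}$ on their
own halves, and by locality they can form $\mathsf{w}_J$ there. This establishes
$(\ast)$ for $2t$. When $t=p$ we have $J=Y$, so each process holds
$\mathsf{w}_{AY}$ for the $s$ leaves $A$ of its interval and finishes by applying
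$\mathsf{U}_A$.

It remains to count. The pairs in a round are disjoint, so their exchanges run
simultaneously. A message concerns $ts$ source leaves and $N^d/(2t)$ target
leaves, so by \eqref{eq:size} it contains at most $\max(s/2,2^{d-1})$ weight
vectors. Weight vectors are only computed for boxes, and a box has as many steps
as leaves. In any stage, a process therefore forms either all $s$ steps of the
boxes within its own $s$ leaves, or a fraction $1/t$ of the $ts$ steps of one
larger box, which is again $s$. Each weight vector takes $O(r^2)$ operations, and
each final evaluation takes $O(r)$. Since all processes follow the same schedule,
the total time is at most
\[
  O\left(r^2 s \log N\right) +
  \left(\alpha + \beta\,\frac{r}{2}\max(s,2^d)\right)\log_2 p.
\]
As $\max(s,2^d) \le 2^d s$, this gives \eqref{eq:bound} and completes the proof.

\begin{figure}
\begin{center}
\begin{tikzpicture}[scale=2.4]
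\foreach \pan/\nB/\nA/\nJ/\nI in {0/16/4/8/1,1/4/16/4/2,2/4/16/2/4,3/1/64/1/8}{
  \begin{scope}[shift={(1.3*\pan,0)}]
    \foreach \idx in {0,...,\nB}{\draw[gray,very thin] (\idx/\nB,0) -- (\idx/\nB,1);}
    \foreach \idx in {0,...,\nA}{\draw[gray,very thin] (0,\idx/\nA) -- (1,\idx/\nA);}
    \foreach \idx in {0,...,\nJ}{\draw[very thick] (\idx/\nJ,0) -- (\idx/\nJ,1);}
    \foreach \idx in {0,...,\nI}{\draw[very thick] (0,\idx/\nI) -- (1,\idx/\nI);}
    \draw (0.5,0) node[below] {$t=\nI$};
  \end{scope}
}
\foreach \pan in {0,1,2}{\draw (1.15+1.3*\pan,0.5) node {$\mapsto$};}
\end{tikzpicture}
\end{center}
\caption{The states $(\ast)$ for $d=2$, $N=8$, and $p=8$, with source leaves
running horizontally and target leaves vertically. Each thick rectangle is the
region $I \times J$ of one process, and each thin cell is one weight vector. The
second round involves no arithmetic, because an interval of 32 leaves is not a
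box.}
\label{fig:rounds}
\end{figure}

The proof is indifferent to which partner takes which half of $I$. If the lower
rank always takes the first half, then, by induction, the interval of process $q$
in state $(\ast)$ depends only on $q \bmod t$. Its next partner is then found by
flipping the bit of $q$ with value $t$, which gives Algorithm~\ref{alg:halving}.
With this convention the output is distributed in bit-reversed order, as observed
in~\cite{PDMY}, but that fact played no part in the argument.

\begin{algorithm}
\DontPrintSemicolon
$J := [qs,(q+1)s),\;\; I := X$\;
Form $\mathsf{w}_J$ from the local sources\;
\For{$j=0,\dots,\log_2 p-1$}{
  $q' := q \text{ xor } 2^j$,\quad $J' :=$ the dyadic sibling of $J$\;
  $(I,I') := (I_0,I_1)$ if $q<q'$, and $(I_1,I_0)$ otherwise\;
  Send $\mathsf{w}_J|_{I'}$ to process $q'$ and receive $\mathsf{w}_{J'}|_I$\;
  $J := J \cup J'$\;
  Form $\mathsf{w}_J|_I$ by locality\;
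}
\ForEach{leaf $A \subset I$}{
  $\mathsf{f}_A := \mathsf{U}_A\, \mathsf{w}_{AY}$\;
}
\caption{Recursive halving as executed by process $q$, where $p \le N^d$ is a
power of two and $s=N^d/p$.}
\label{alg:halving}
\end{algorithm}

\subsection{Refined costs}
The finer estimates of~\cite{PDMY} also follow from our counts. With the
Chebyshev operators of~\cite{CDY}, a translation takes only $O(r^{1+1/d})$
operations, and at one middle stage each weight vector is also multiplied by an
$r \times r$ matrix. The process that forms a weight vector can apply this matrix
immediately. The arithmetic term of \eqref{eq:bound} thus becomes
$O(r^{1+1/d} s \log N + r^2 s)$, while the communication is unchanged. The term
$r^2 s$ can be dropped whenever the extra matrices can themselves be applied in
$O(r^{1+1/d})$ operations.

Nothing is lost in the constants either. In~\cite{PDMY}, a stage whose teams have
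$2^k$ members, where $k \le d$, uses a reduce-scatter in which each process sends
$k$ messages and $(2^k-1)rs$ entries. In Algorithm~\ref{alg:halving} the same
stage takes $k$ rounds. A process enters the first of them with $s$ weight
vectors, and an exchange at most doubles what it holds, so it sends at most
$(1+2+\dots+2^{k-1})rs=(2^k-1)rs$ entries. When $s \ge 2^d$, it sends only
$krs/2$.

\section{Conclusions and future work}
For quasi-uniform points in a fixed dimension, precomputed operators, and any
power of two $p \le N^d$, we have derived the running time \eqref{eq:bound} from
two properties of the butterfly recurrence: it acts pointwise on the target
domain, and the function attached to a source box has as many steps as the box
has leaves. Two processes can therefore merge their source intervals and halve
their common target interval with a single exchange, without changing their share
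of the work. After $\log_2 p$ such exchanges, the source interval is all of $Y$.

These statements concern modeled time only. We have not measured whether the
smaller messages make a difference in practice, and we do not claim that
\eqref{eq:bound} is optimal, since parallel FFTs can save bandwidth by sending
more messages~\cite{IB}. For sparse source or target domains, locality persists
but the count \eqref{eq:size} does not, so the remaining difficulty there is to
choose splittings that keep the work balanced.

\end{document}
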